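# GRADIENT EMBEDDINGS AND CONVERSE DUALITY IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A converse duality theorem recovers a solution of a programme from a solution of its dual, usually by inverting the gradient of the Lagrangian. For concave programmes in Banach spaces, Hanson [1, Theorem 2] asked only that the Lagrangian be continuously differentiable and that the map defining the dual constraints have a continuous one-to-one inverse on the constraint cone. The theorems of Mangasarian [2], Huard [3], and Craven and Mond [4] rest instead on second derivatives, typically on a non-singular Hessian. With an invertible Hessian the Kuhn–Tucker conditions can be obtained without concavity. It is natural to ask whether a continuous inverse would serve equally well.

An invertible Hessian supplies two facts: the range of the gradient is open, and the inverse of the gradient is the gradient of the Legendre transform (see Ekeland [5]). For a continuous one-to-one map the first fact is Brouwer's invariance of domain in finite dimensions. In Hilbert space it is known for compact perturbations of the identity and under monotonicity assumptions [6]. It also holds for linear gradients with a continuous inverse, since a self-adjoint operator which is bounded below is onto. Thus the usual counterexample, the shift, says nothing about gradients. The second fact is elementary when the range is open and the inverse is Lipschitz (compare [7, Lemma 2.1]).

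It is shown here that both facts fail for continuous gradients on an infinite-dimensional separable Hilbert space. Theorem 1 gives $C^1$ functions whose gradients are homeomorphisms onto closed nowhere dense sets. On bounded sets these gradients may have any prescribed modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$, and this condition is sharp. In Theorem 2 the range contains a given closed subspace of infinite codimension, on which the Legendre transform is an arbitrary bounded Lipschitz perturbation of $\frac12|p|^2$. Theorem 3 gives a non-concave programme with affine constraints which satisfies Hanson's differentiability and inversion hypotheses, but whose unique dual solution is not even feasible for the primal.

The closest earlier work known to me concerns critical points. Whitney [8] and Kupka [9] constructed functions with large sets of critical values. Azagra and Cepedello Boiso [10] removed all critical points in Hilbert space by uniform approximation. In the present problem every coincidence $\nabla f(x)=\nabla f(y)$ has to be removed. The device of cutting off the tail of a sequence and leaving a mark in its place is borrowed from the topology of Hilbert space, as in [11]. The main task is to carry it out with gradients.

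## 2. Notation and definitions

All Hilbert spaces are real and separable, and are identified with their duals. The closed ball of radius $R$ about $0$ is denoted by $B_R$.

A *modulus* is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ which tends to $0$ at $0$. A map $F$ is *$\omega$-continuous* if on each $B_R$ it satisfies $|F(x)-F(y)|\le C_R\,\omega(|x-y|)$ for $x\ne y$. For example, $\omega(t)=t\log(e+1/t)$ gives Hölder continuity on bounded sets with every exponent less than $1$.

A continuous map $F:X\to X$ will be called a *strong embedding* if

(a) inverse images of bounded sets are bounded, and

(b) for bounded sequences, $F(x^k)-F(y^k)\to0$ implies $x^k-y^k\to0$.

Such a map is a homeomorphism onto a closed set, and its inverse is uniformly continuous on bounded sets. If $\nabla f$ is one-to-one, with inverse $\sigma$, the *Legendre transform* of $f$ is defined on the range of $\nabla f$ by
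$$f^*(p)=\langle p,\sigma(p)\rangle-f(\sigma(p)).$$

As in [1], the programme $\langle h,g\rangle$ is to maximise $h(x)$ subject to $x\in P_x$ and $g(x)\in P_z$, where $P_x$ and $P_z$ are convex cones with dual cones $P_x^*$ and $P_z^*$. Its Lagrangian is $\Phi(x,z)=h(x)+\langle z,g(x)\rangle$. The *dual programme* is to minimise
$$t(x,z)=\Phi(x,z)-\langle\nabla_x\Phi(x,z),x\rangle$$
subject to $x\in P_x$, $z\in P_z^*$ and $-\nabla_x\Phi(x,z)\in P_x^*$.

Three known facts will be used.

(A) Let $\beta$ be a real function on a subset $S$ of a Hilbert space, with $|\beta(x)-\beta(y)|\le L|x-y|^2$ on $S$. Then $\beta$ extends to the whole space as a function whose gradient is Lipschitz and vanishes on $S$. This is a special case of the extension theorem of Wells [12]; see also [13].

(B) Every Hilbert space has a map $s$ into the unit sphere of a Hilbert space with $|s(p)-s(p')|^2=2-2e^{-|p-p'|}$ (Schoenberg [14]).

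(C) The map $\Gamma(x)=e^{-|x|^2/2}\big(x^{\otimes k}/\sqrt{k!}\big)_{k\ge0}$, with values in the Hilbert sum of the tensor powers, is smooth and satisfies
$$\langle\Gamma(x),\Gamma(y)\rangle=e^{-|x-y|^2/2}.$$
Differentiating this identity shows that the first and second derivatives of $\Gamma$ are bounded.

## 3. A family of separated gradients

Let $H$ be an infinite-dimensional Hilbert space, and fix orthonormal vectors $e_0,e_1\in H$. Let $Y$ be the space of square-summable sequences $\xi=(u,v)=(\xi_j)_{j\ge1}$, where $\xi_j=(u_j,v_j)\in H\oplus H$. The form
$$Q(\xi)=\sum_j\langle u_j,v_j\rangle$$
has gradient $J\xi$, where the isometry $J$ interchanges $u$ and $v$.

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$. The letter $C$ in this section denotes constants depending only on $\chi$. Put
$$\tau_j(\xi)=\sum_{i\ge j}|\xi_i|^2,\qquad W(\xi)=\sum_j\chi(\tau_j(\xi))\langle u_j,v_j\rangle .$$

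LEMMA 1. *The function $W$ has a Lipschitz gradient, $|W|\le1$, $|\nabla W|\le8$, and*
$$\nabla_{\xi_j}W=\chi(\tau_j)J\xi_j+T_j\,\xi_j,\tag{1}$$
*where the numbers $T_j=T_j(\xi)$ satisfy $|T_j|\le4$.*

PROOF. Only indices with $\tau_j\le2$ contribute to $W$ or to the derivatives of its terms. These indices form a final segment of the integers, over which
$$\sum|\xi_j|^2\le2,\qquad\sum|\langle u_j,v_j\rangle|\le1 .$$
Hence $|W|\le1$. The gradients of the partial sums converge in norm at each point to the expression (1), with
$$T_j=2\sum_{i\le j}\chi'(\tau_i)\langle u_i,v_i\rangle .$$
Here $|T_j|\le4$, and (1) vanishes when $\tau_j>2$. So the limit has norm at most $5\s\sqrt2<8$.

Let $\zeta\in Y$ be a unit vector. Where $\tau_j\le2$, the first and second derivatives of $\tau_j$ in the direction $\zeta$ are bounded by $3$. Those of $\langle u_j,v_j\rangle$ are bounded by $|\xi_j||\zeta_j|$ and $|\zeta_j|^2$ respectively. The second derivative of the $j$th term of $W$ in this direction is therefore bounded by $C(|\xi_j|^2+|\zeta_j|^2)$, and it vanishes if $\tau_j>2$. Thus the partial sums have uniformly bounded Hessians. The limit of their gradients is consequently Lipschitz, and is the gradient of $W$. ∎

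The next lemma contains the main idea. It gives functions close to $Q$, indexed by a unit vector $\lambda$, such that any single value of the gradient determines $\lambda$ roughly.

LEMMA 2. *Let $0<\eta,\theta\le1$ and $\delta=\eta^2\theta/64$. There are $C^1$ maps $w:Y\to\mathbb R$ and $M:Y\to H$ such that*

(i) *$w(0)=0$, $\nabla w(0)=0$, $|w|\le\theta$, $|\nabla w|\le8\theta$, and $\nabla w$ has Lipschitz constant at most $C/\eta$;*

(ii) *$|M(\xi)|\le C(1+|\xi|^2)$, $\|DM(\xi)\|\le C(1+|\xi|)$, and $DM$ has Lipschitz constant at most $C$;*

(iii) *the functions $\psi_\lambda=Q-w+\eta\langle\lambda,M\rangle$ satisfy*
$$|\nabla\psi_\lambda(\xi)-\nabla\psi_\mu(\xi')|\ge\delta\qquad\text{for all }\xi,\xi'\in Y,$$
*whenever $\lambda,\mu$ are unit vectors with $\langle\lambda,\mu\rangle\le\frac14$.*

PROOF. Put $r=\eta\theta/16$ and
$$w(u,v)=r\theta\,W(u/r,\,v/\theta).$$
Since $r\le\theta$ and $\theta/r=16/\eta$, Lemma 1 gives (i).

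For $y\in H$ let $q(y)=|y|y$. Its derivative is the self-adjoint operator given by
$$Dq(y)\lambda=|y|\lambda+\langle y,\lambda\rangle\,y/|y|,\qquad Dq(0)=0 .$$
This operator has norm at most $2|y|$. It is Lipschitz in $y$, being continuous with a bounded derivative off the origin. With the conventions $u_0=re_0$ and $v_0=0$, define
$$M(\xi)=\sum_{j\ge1}\big[\,3q(v_j)+q(v_j+v_{j-1})+q(v_j+u_{j-1})\,\big].$$
Then (ii) follows from the Cauchy–Schwarz inequality, with constants independent of $r\le1$.

Let $\lambda,\mu$ be as in (iii). For $y\ne0$ put $a=\langle y,\lambda\rangle/|y|$ and $b=\langle y,\mu\rangle/|y|$. Since $a(a-b)\ge-b^2/4\ge-\frac14$,
$$\langle Dq(y)\lambda,\lambda-\mu\rangle=|y|\big(1-\langle\lambda,\mu\rangle+a(a-b)\big)\ge\tfrac12|y| .\tag{2}$$
The variable $v_j$ occurs in four terms of $M$. Apply (2) to each, and discard the non-negative contribution of $q(v_{j+1}+v_j)$. This gives
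$$\begin{aligned}\big\langle\nabla_{v_j}\langle\lambda,M\rangle,\lambda-\mu\big\rangle&\ge\tfrac12\big(3|v_j|+|v_j+v_{j-1}|+|v_j+u_{j-1}|\big)\\&\ge\tfrac12\big(|v_j|+|v_{j-1}|+|u_{j-1}|\big).\end{aligned}\tag{3}$$

Let $N=N(\xi)$ be the least $j\ge1$ for which $\tau_j(u/r,v/\theta)\le1$. For $j\ge N$, (1) gives
$$\nabla_{v_j}(Q-w)=-\frac r\theta\,T_j(u/r,v/\theta)\,v_j ,$$
a vector of norm at most $\eta|v_j|/4$. As $|\lambda-\mu|\le2$, it follows from (3) that
$$\langle\nabla_{v_j}\psi_\lambda(\xi),\lambda-\mu\rangle\ge\tfrac12\eta\big(|u_{j-1}|+|v_{j-1}|\big)\qquad(j\ge N).\tag{4}$$
Moreover
$$\sum_{j\ge N}\big(|u_{j-1}|^2+|v_{j-1}|^2\big)\ge r^2 .\tag{5}$$
If $N=1$ this holds because $|u_0|=r$. If $N>1$ it holds because $\tau_{N-1}(u/r,v/\theta)>1$ and $\theta\ge r$.

By symmetry we may suppose that $N(\xi)\ge N(\xi')$. Applying (4) at $\xi'$, with $\lambda$ and $\mu$ interchanged, we have
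$$\langle\nabla_{v_j}\psi_\mu(\xi'),\lambda-\mu\rangle\le0\qquad(j\ge N).$$
Hence, for $j\ge N$,
$$|\nabla_{v_j}\psi_\lambda(\xi)-\nabla_{v_j}\psi_\mu(\xi')|\ge\tfrac14\eta\big(|u_{j-1}|+|v_{j-1}|\big).$$
Squaring, summing and using (5), we obtain the lower bound $\eta r/4=\delta$. ∎

## 4. The embedding theorem

THEOREM 1. *Let $\varphi$ be a function on a Hilbert space $X_0$ whose gradient is Lipschitz and satisfies $|\nabla\varphi(x)|\to\infty$ as $|x|\to\infty$. Let $K\subset X_0$ be a closed set, possibly empty, on which $\nabla\varphi$ is one-to-one with a uniformly continuous inverse. On $X=X_0\oplus\ell_2\oplus\ell_2$ put*
$$f_0(x_0,u,v)=\varphi(x_0)+\langle u,v\rangle .$$
*Let $0<\varepsilon\le1$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. Then there is a $C^1$ function $f$ on $X$ such that*

(i) *$\nabla f$ is $\omega$-continuous;*

(ii) *$\nabla f$ is a strong embedding;*

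(iii) *the range of $\nabla f$ is nowhere dense;*

(iv) *$f=f_0$ and $\nabla f=\nabla f_0$ at every point of $K$;*

(v) *$|\nabla f-\nabla f_0|\le2\varepsilon R^2$ on $B_R$, for every $R\ge1$.*

PROOF. Identify $\ell_2\oplus\ell_2$ with a Hilbert sum of copies of $Y$, so that
$$x=(x_0,x_1,x_2,\dots),\qquad f_0(x)=\varphi(x_0)+\sum_{n\ge1}Q(x_n).$$
For $n\ge1$ let $P_n$ be the projection which retains $x_0,\dots,x_{n-1}$, and put $\Pi_n=I-P_n$. The $n$th component of $\nabla f(x)$ will be made to record $P_nx$, with an accuracy which improves as $n$ increases.

*Construction.* By (A) there is a function $\beta_n$ on $P_nX$ which equals $0$ on $K$ and $\pi/2$ where $\operatorname{dist}(\cdot,K)\ge2^{-n}$, and whose gradient is Lipschitz and vanishes on both sets. Every point is within $2^{-n}$ of one of these sets, so $\nabla\beta_n$ is bounded. Regard the map $\Gamma$ of (C) as taking values in $\{e_0,e_1\}^\perp\subset H$, and define
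$$\Lambda_n(y)=\cos\beta_n(y)\,e_0+\sin\beta_n(y)\,\Gamma(2^{n+1}y)\qquad(y\in P_nX).$$
The values of $\Lambda_n$ are unit vectors orthogonal to $e_1$, and $D\Lambda_n$ is bounded and Lipschitz. On $K$ we have $\Lambda_n=e_0$ and $D\Lambda_n=0$. Further,
$$\langle\Lambda_n(y),\Lambda_n(y')\rangle\le e^{-2}<\tfrac14\quad\text{if }|y-y'|\ge2^{-n}\text{ and }\operatorname{dist}(y,K)\ge2^{-n}.\tag{6}$$

Parameters $\eta_1,\theta_1,\eta_2,\theta_2,\dots$ will be chosen in this order. Let $w_n,M_n,\delta_n,\psi_{n,\lambda}$ be the objects given by Lemma 2 for $\eta_n,\theta_n$, and put
$$l_n(x)=\eta_n\langle\Lambda_n(P_nx),M_n(x_n)\rangle,\qquad c_n=\varepsilon\,2^{-n-1}\min(1,\delta_1,\dots,\delta_{n-1}).$$
The bounds in Lemma 2(ii) do not depend on the parameters. We can therefore choose $\eta_n\le c_n$ so small that, whatever the value of $\theta_n$,
$$|\nabla_{x_n}l_n(x)|\le c_n(1+|x_n|),\qquad|P_n\nabla l_n(x)|\le c_n(1+|x_n|^2),\tag{7}$$
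and, on $B_R$ for every $R\ge1$,
$$|l_n|,\quad|\nabla l_n|,\quad\operatorname{Lip}(\nabla l_n)\ \le\ c_nR^2 .\tag{8}$$

Next choose $t_n>0$ such that $Ct/\eta_n\le2^{-n}\omega(t)$ for $t\le t_n$, where $C$ is the constant of Lemma 2(i). Then choose $\theta_n$ such that
$$8\theta_n\le\varepsilon\,2^{-n-1},\qquad16\theta_n\le2^{-n}\omega(t_n).$$
Considering separately the cases $|\xi-\xi'|\le t_n$ and $|\xi-\xi'|>t_n$, we obtain
$$|\nabla w_n(\xi)-\nabla w_n(\xi')|\le2^{-n}\omega(|\xi-\xi'|).\tag{9}$$

Define
$$f(x)=f_0(x)-\sum_{n\ge1}w_n(x_n)+\sum_{n\ge1}l_n(x).$$
An affine function will be subtracted at the end. Both series, and the series of their gradients, converge uniformly on bounded sets. By (8) the gradient of $f_0+\sum l_n$ is Lipschitz on bounded sets, and hence $\omega$-continuous. With (9) this proves (i).

Since $l_m$ depends only on $x_0,\dots,x_m$, for $x\in B_R$ and $R\ge1$ we have
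$$|\Pi_n\nabla f(x)-J\Pi_nx|\le\sum_{m\ge n}(8\theta_m+c_mR^2)\le2^{1-n}R^2,\tag{10}$$
where $J$ acts in each copy of $Y$. If $2^n\ge2R^2$, we also have
$$\big|\nabla_{x_n}f(x)-\nabla\psi_{n,\Lambda_n(P_nx)}(x_n)\big|\le\sum_{m>n}c_mR^2\le\tfrac14\delta_n .\tag{11}$$

*Property (a) of a strong embedding.* Suppose $|\nabla f(x)|\le A$, and put $\rho_n=|\Pi_nx|$. Estimating $\Pi_n\nabla f(x)-J\Pi_nx$ by (7), we find
$$\rho_n\le A+\tfrac12+\tfrac12(1+\rho_n)+2^{-n-1}(1+\rho_{n+1}^2).$$
With $A'=2A+3$ this gives
$$\rho_n\le A'+2^{-n}\rho_{n+1}^2 .\tag{12}$$
If $2^n\ge4A'$ and $\rho_{n+1}\le2A'$, then $\rho_n\le2A'$. Since $\rho_n\to0$, downward induction shows that $\rho_n\le2A'$ whenever $2^n\ge4A'$. Finitely many further applications of (12) bound $\rho_1$ in terms of $A$ alone. By (7),
$$|\nabla\varphi(x_0)|\le A+1+\rho_1^2,$$
so $x_0$ is also bounded in terms of $A$.

*Property (b).* Let $x,y\in B_R$, where $R\ge1$, and suppose that
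$$2^n\ge2R^2,\qquad|\nabla f(x)-\nabla f(y)|<\tfrac12\delta_n .$$
It suffices to bound $|x-y|$ by a quantity depending only on $n$ and $R$ which tends to $0$ as $n\to\infty$. Note that $\delta_n\le2^{-n}$. By (10),
$$|\Pi_n(x-y)|\le2^{-n}+2^{2-n}R^2 .$$
By (11) and Lemma 2(iii),
$$\langle\Lambda_n(P_nx),\Lambda_n(P_ny)\rangle>\tfrac14 .$$
In view of (6), either $|P_n(x-y)|<2^{-n}$, which is enough, or there are $a,b\in K$ with
$$|P_nx-a|<2^{-n},\qquad|P_ny-b|<2^{-n}.$$

In the second case consider
$$G(x)=P_1\nabla f(x)=\nabla\varphi(x_0)+\sum_mP_1\nabla l_m(x).$$
This map is Lipschitz on $B_{R+1}$. It equals $\nabla\varphi$ on $K$, because $D\Lambda_m=0$ there. The terms with $m<n$ are unchanged when $x$ is replaced by $P_nx$, so $|G(x)-G(P_nx)|\le2^{1-n}R^2$, and similarly for $y$. Therefore
$$|\nabla\varphi(a)-\nabla\varphi(b)|\le C_R\,2^{-n},$$
with $C_R$ independent of $n$. The hypothesis on $K$ now gives the required bound for $|a-b|$, and hence for $|P_n(x-y)|$. This proves (ii).

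*The range.* Fix $x$. Let $p^n$ be the vector obtained from $\nabla f(x)$ by replacing its $n$th component by $\nabla\psi_{n,e_1}(x_n)$. By (11) and Lemma 2(ii), $p^n\to\nabla f(x)$.

Suppose that $p^n=\nabla f(y^n)$ for infinitely many $n$. The points $y^n$ are bounded, by (a). For large $n$, (11) then places $\nabla\psi_{n,e_1}(x_n)$ within $\delta_n/4$ of a value of $\nabla\psi_{n,\lambda}$, where $\lambda=\Lambda_n(P_ny^n)$ is orthogonal to $e_1$. This contradicts Lemma 2(iii). Thus the range has no interior point. Since it is closed, (iii) follows.

*Normalisation.* For $a\in K$ we have
$$f(a)=f_0(a)+\gamma,\qquad\nabla f(a)=\nabla f_0(a)+\bar p ,$$
where $\gamma=\sum\eta_n\langle e_0,M_n(0)\rangle$, and $\bar p\perp X_0$ has components $\eta_nDM_n(0)^*e_0$. Neither depends on $a$, and $|\bar p|\le\varepsilon/2$ by (7). If $K$ is not empty, subtract $\gamma+\langle\bar p,x\rangle$ from $f$. This preserves (i)–(iii) and gives (iv). Finally, on $B_R$,
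$$|\nabla f-\nabla f_0|\le\tfrac12\varepsilon+\tfrac12\varepsilon R^2+\tfrac12\varepsilon\le2\varepsilon R^2,$$
which is (v). ∎

The condition on $\omega$ cannot be omitted. The following short argument is included only to show this. It uses a gap function of the kind familiar from variational inequalities [15].

PROPOSITION. *If $\nabla f:X\to X$ is a strong embedding and is Lipschitz on bounded sets, then it is onto.*

PROOF. After subtracting a linear function from $f$, it is enough to show that $F=\nabla f$ has a zero. Choose $R$ such that $|F(y)|\ge2|F(0)|+1$ for $|y|\ge R$. Choose $\kappa>0$ such that $\kappa F$ has Lipschitz constant at most $\frac12$ on $B_{R+2}$ and norm at most $1$ on $B_{R+1}$. On $B_{R+1}$ put
$$V(y)=f(y+\kappa F(y))-f(y)-\tfrac12\kappa|F(y)|^2 .$$
Taylor's formula gives $\frac14\kappa|F|^2\le V\le\frac34\kappa|F|^2$. In particular $V(y)>V(0)$ when $|y|\ge R$.

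By Ekeland's variational principle [16] there are points $y^k$ with $V(y^k)\le V(0)$, and hence $|y^k|<R$, such that
$$V(y)\ge V(y^k)-|y-y^k|/k\qquad(y\in B_{R+1}).$$
Put $x^k=y^k+\kappa F(y^k)$. For every small vector $d$, the contraction principle gives $y$ with $y+\kappa F(y)=x^k+d$ and $|y-y^k|\le2|d|$. Expanding the three terms of $V$, we have
$$V(y)-V(y^k)=\langle F(x^k)-F(y^k),d\rangle+O(|d|^2).$$
Hence $|F(x^k)-F(y^k)|\le2/k$. By (b), $\kappa F(y^k)=x^k-y^k\to0$. The range of $F$ is closed, so it contains $0$. ∎

## 5. The dual problem

In this section $X$ is a Hilbert space, $E\ne\{0\}$ is a closed subspace of infinite codimension, and $\pi$ is the orthogonal projection onto $E$. The modulus $\omega$ satisfies $\omega(t)/t\to\infty$ as $t\to0$.

THEOREM 2. *Let $k:E\to\mathbb R$ be bounded and Lipschitz. There is a $C^1$ function $f$ on $X$ whose gradient is an $\omega$-continuous strong embedding with a nowhere dense range containing $E$, and for which*
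$$\pi\sigma(p)=p,\qquad f^*(p)=\tfrac12|p|^2+k(p)\qquad(p\in E),\tag{13}$$
*where $\sigma=(\nabla f)^{-1}$.*

PROOF. Write $X=X_0\oplus\ell_2\oplus\ell_2$, where $X_0=E\oplus H_0$ and $H_0$ is infinite-dimensional. Let $s$ map $E$ into the unit sphere of $H_0$ as in (B). For some constant $L$,
$$|k(p)-k(p')|\le L\min(1,|p-p'|)\le L|s(p)-s(p')|^2 .$$
By (A) there is a function $\beta$ on $H_0$, with a Lipschitz gradient, such that $\beta(s(p))=-k(p)$ and $\nabla\beta(s(p))=0$. For $p\in E$ and $y\in H_0$ put
$$\varphi(p+y)=\tfrac12|p|^2+\tfrac12|y|^2+\chi(\tfrac12|y|^2)\big(\beta(y)-\tfrac12|y|^2\big).$$
Then $\nabla\varphi$ is Lipschitz and differs from the identity by a bounded map. On the closed set $K=\{p+s(p):p\in E\}$ we have
$$\varphi(p+s(p))=\tfrac12|p|^2-k(p),\qquad\nabla\varphi(p+s(p))=p .$$
The inverse $p\mapsto p+s(p)$ is uniformly continuous, so Theorem 1 applies. By part (iv) of that theorem, $\sigma(p)=p+s(p)$ for $p\in E$, and (13) follows. ∎

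If the classical formula $\nabla f^*=\sigma$ held along $E$, then (13) would force $k$ to be constant. It is this formula which connects the dual objective with the primal constraints.

Let $P\subset E$ be a closed convex cone equal to its own dual in $E$, and let $e\in P$ be a unit vector. For example, $P$ may be the positive cone of $\ell_2$, or a half-line when $E$ is a line. Take $E$ as the constraint space, and put
$$P_x=P+E^\perp,\qquad P_z=P,\qquad g(x)=\pi x-e .$$
Then $P_x^*=P_z^*=P$.

THEOREM 3. *There is a function $h$ on $X$ such that, for the programme $\langle h,g\rangle$,*

(i) *$\Phi$ is continuously differentiable, and $\nabla h$ is $\omega$-continuous;*

(ii) *for every $z\in P_z^*$, the map $x\mapsto-\nabla_x\Phi(x,z)$ is a homeomorphism of $X$ onto a closed set containing $P_x^*$;*

(iii) *the dual programme has exactly one solution $(\bar x,\bar z)$;*

*and yet $g(\bar x)\notin P_z$.*

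PROOF. Take $h=-f$, where $f$ is given by Theorem 2 with $k(p)=2\min(|p|,1)$. Then
$$-\nabla_x\Phi(x,z)=\nabla f(x)-z .$$
Since $z\in E$ and the range of $\nabla f$ contains $E$, (i) and (ii) follow.

The dual feasible points are precisely the pairs $(\sigma(p),z)$ with $p=z+z'$ and $z,z'\in P$. The constraint $x\in P_x$ is automatic, because $\pi\sigma(p)=p\in P$. At such a point $\langle z,e\rangle\le\langle p,e\rangle\le|p|$, and so by (13)
$$t(\sigma(p),z)=f^*(p)-\langle z,e\rangle\ge\tfrac12|p|^2+2\min(|p|,1)-|p| .$$
The right side is positive for $p\ne0$. If $p=0$, then $|z|^2=-\langle z,z'\rangle\le0$, so that $z=0$ and $t=0$. Hence $(\bar x,\bar z)=(\sigma(0),0)$ is the only solution of the dual programme. By (13), $g(\bar x)=-e$, which is not in $P$. ∎

Conditions (i)–(iii) give the three numbered hypotheses of [1, Theorem 2], with the inverse defined uniquely and not merely chosen. When $E$ is a line, the primal constraints are just two affine inequalities. The objective is not concave, so the theorem of [1] for concave programmes is not contradicted. What fails without concavity is already the passage from dual optimality to primal feasibility.

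The gradients constructed here are not onto. Whether the formula $\nabla f^*=\sigma$ can fail when $\nabla f$ is a homeomorphism of a Hilbert space onto itself is not decided in this paper.
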